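\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\left<#1,#2\right>}
\newcommand{\nm}[1]{\left\|#1\right\|}

\begin{document}
\title{\textbf{Optimal Rates for Convex Optimisation \\ with Bounded Actuation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how fast a convex function can be minimised in continuous time when the optimisation variable is the integrated output of a linear generator with bounded input. Let $k\geq2$ be the relative degree from the input to the optimisation variable, and let the $p$-th derivative of the objective be Lipschitz. Over all causal optimisers, including nonlinear and randomised ones, the best dimension-independent error at time $T$ is $T^{-k(3p+1)/(2k-3)}$ up to a polylogarithmic factor. Strictly passive generators of every order have the best exponents, which give $T^{-2}$ for Lipschitz objectives and $T^{-8}$ for Lipschitz gradients. In the former case the leading constant is found exactly, and a sampled form of Nesterov's differential equation attains it. The same arguments show that a strictly passive generator can reach the exact minimiser of a strongly convex objective with condition number $\kappa$ in time $\kappa^{1/8+o(1)}$, and no sooner in the worst case.
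\end{abstract}

\section{Introduction} \label{Sec:Intro}
Differential equations are now a standard tool for explaining and designing accelerated optimisation algorithms. The continuous-time limit of Nesterov's method was shown in \cite{Su2016} to converge as $\mathcal{O}(1/t^{2})$, and \cite{Suh2022} traced such rates to conservation laws in dilated coordinates. Cho and Shin \cite{Cho2023} combined the dilation with a passive linear generator of arbitrary order, followed by an integrator, and derived the bound $\mathcal{O}(1/\gamma(t))$ for a prescribed increasing function $\gamma$. However, a change of clock makes any convergent flow as fast as desired \cite{Wibisono2016}, and even convergence in a fixed time is possible \cite{Garg2021}. Upper bounds alone therefore cannot tell which rates a physical system can realise, or whether a generator of higher order is of any benefit.

Two lines of work remove the freedom of the clock by normalising the vector field. Muehlebach and Jordan \cite{Muehlebach2020} bounded the local linear rate of smooth autonomous systems with a normalised linearisation, and \cite{Ushiyama2022,Ushiyama2025} fixed the time scale of a given model through the stability of its discretisations. These results concern differential equations of prescribed structure. In discrete time, by contrast, the optimal error $N^{-(3p+1)/2}$ after $N$ queries is known to hold against all algorithms \cite{Nemirovski1983,Arjevani2019,Kovalev2022}. That bound does not transfer directly, because a continuous trajectory makes infinitely many queries in every time interval.

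In this study we fix the time scale by bounding the input of the generator, as a saturating actuator does in feedback optimisation \cite{Hauswirth2021}, and we place no restriction on how the input is computed. Theorem \ref{Thm:main} gives the optimal exponent for every relative degree $k\geq2$ and every order of smoothness. It states that $T$ units of time are worth $T^{2k/(2k-3)}$ discrete queries, up to logarithms. Theorem \ref{Thm:sharp} shows that, for Lipschitz objectives and bounded force, no optimiser improves on the leading constant of Nesterov's equation. It was known from \cite{Su2016} that this constant is tight for that one equation. Theorem \ref{Thm:settle} gives the shortest settling time under strong convexity. To our knowledge, these are the first matching bounds that hold against all continuous-time optimisers with bounded actuation.

The proofs build on several known ideas. The hard functions are variants of those in \cite{Nemirovski1983,Arjevani2019}, made insensitive to small overlaps as in \cite{Woodworth2016}. The length scale $N^{-3/2}$ that governs our exponents appears in the ball oracle bounds of \cite{Carmon2020}, where moving between queries is free. The upper bounds use the accelerated level method of \cite{Lan2015}, here applied recursively to shorten the moves, and the averaging argument of \cite{Nesterov2015,Cutkosky2019}.

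\section{Preliminaries} \label{Sec:Prelim}
This section defines the objectives, the generator, and the admissible optimisers. All vector norms are Euclidean, and $(\xi)_{+}\triangleq\max\{\xi,0\}$.

\subsection{Convex Optimisation}
Fix $L,R>0$ and an integer $p\geq0$. Let $\F_{p}$ be the class of convex functions $f:\R^{n}\to\R$ whose $p$-th derivative is $L$-Lipschitz in the operator norm and which have a minimiser $\theta_{*}$ with $\nm{\theta_{*}}\leq R$. We write $f_{*}\triangleq f(\theta_{*})$. Members of $\F_{0}$ are $L$-Lipschitz and need not be differentiable. For them, $\nabla f$ denotes the subgradient of least norm.

\subsection{Generator and Passivity}
Each coordinate of the optimisation variable $\theta(t)\in\R^{n}$ is driven by the corresponding coordinate of $u(t)\in\R^{n}$ through a copy of the single-input single-output system
\begin{equation} \label{Eq:plant}
	\dot{x}=Ax+Bu,\qquad \dot{\theta}=Cx,\qquad x(0)=0,\quad\theta(0)=0
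\end{equation}
The input vector is subject to $\nm{u(t)}\leq\bar{u}$. This is the cascade of \cite{Cho2023} with the time-dependent gains removed, so that any such gain must be produced through $u$.

We assume throughout that $(A,B,C)$ is minimal and that $G(s)=C(sI-A)^{-1}B\not\equiv0$ has no zero at the origin. By the Hautus test, the cascade with state $(x,\theta)$ is then controllable. Stability is not assumed. The generator is \emph{minimum phase} if all zeros of $G$ have negative real part. Define the integer $k\geq2$ and the constants $b\neq0$ and $\bar{a}$ by
\begin{equation}
	\lim_{s\to\infty}s^{k-1}G(s)=b,\qquad \bar{a}\triangleq|b|\bar{u}
\end{equation}
For example, $G(s)=s^{1-k}$ expresses the constraint $\|\theta^{(k)}\|\leq\bar{u}$.

We have $\theta=\varphi*u$, where the impulse response $\varphi$ of $G(s)/s$ is analytic, is not integrable on $[0,\infty)$, and behaves as $bt^{k-1}/(k-1)!$ near zero. The greatest distance that can be covered from rest in time $t$ is therefore
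\begin{equation} \label{Eq:reach}
	\Phi(t)\triangleq\bar{u}\int_{0}^{t}|\varphi(\tau)|\,d\tau,\qquad\text{with}\qquad
	\Phi^{-1}(\delta)\sim\left(\frac{k!\,\delta}{\bar{a}}\right)^{1/k}\quad\text{as }\delta\to0
\end{equation}
and $\Phi$ is an increasing homeomorphism of $[0,\infty)$.

The first lemma recalls standard properties of the strictly passive generators used in \cite{Cho2023}.

\begin{lem}[Strictly Passive Generators] \label{Lem:passive}
	Suppose that $A^{T}P+PA=-Q$ and $C=B^{T}P$ with symmetric positive definite $P$ and $Q$. Then $k=2$, $b=B^{T}PB$, and the generator is minimum phase.
\end{lem}
\begin{proof}
	The first two claims follow from $CB=B^{T}PB>0$. If $s$ is a zero, then $sx=Ax+Bu$ and $Cx=0$ for some complex $x\neq0$ and $u$. Multiplying by $x^{*}P$ gives $2\,\mathrm{Re}(s)\,x^{*}Px=-x^{*}Qx<0$.
\end{proof}

The second lemma, also standard, bounds the input needed to follow a given trajectory.

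\begin{lem}[Inversion] \label{Lem:inv}
	Let $\theta\in C^{k-1}(\R;\R^{n})$ vanish for $t\leq0$, and let $\theta^{(k-1)}$ be locally Lipschitz. Then $\theta$ is the output of Eq. \eqref{Eq:plant} for an input that depends causally on $\theta$ and satisfies
	\begin{equation} \label{Eq:inv}
		\sup_{[0,t]}\nm{u}\leq\frac{1}{|b|}\sup_{[0,t]}\|\theta^{(k)}\|+K(t)\max_{1\leq j<k}\,\sup_{[0,t]}\|\theta^{(j)}\|
	\end{equation}
	The nondecreasing function $K$ depends only on $G$, and it is bounded if $G$ is minimum phase.
\end{lem}
\begin{proof}
	Polynomial division gives $1/G(s)=s^{k-1}/b+\sum_{j=1}^{k-1}b_{j}s^{j-1}+H(s)$, where $H$ is strictly proper and its poles are the zeros of $G$. Take $u=\theta^{(k)}/b+\sum_{j}b_{j}\theta^{(j)}+\vartheta*\dot{\theta}$, where $\vartheta$ is the impulse response of $H$, and $K(t)=\sum_{j}|b_{j}|+\int_{0}^{t}|\vartheta|$.
\end{proof}

\subsection{Optimisers with Bounded Input}
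An optimiser may know $G$, $\bar{u}$, $n$, the function class, and the horizon $T$. It learns about $f$ only at the points it has visited.

\begin{defn}[Optimiser] \label{Defn:opt}
	An optimiser on a class of functions assigns to each member $f$ a measurable input $u_{f}:[0,T]\to\R^{n}$ with $\nm{u_{f}(t)}\leq\bar{u}$, and hence a trajectory $\theta_{f}$, subject to the following condition. If two members $f$ and $\tilde{f}$ agree on a neighbourhood of $\theta_{f}([0,t])$, then $u_{f}=u_{\tilde{f}}$ almost everywhere on $[0,t]$. A randomised optimiser satisfies this for each value of a random seed, with $u_{f}$ jointly measurable in time and seed.
\end{defn}

Definition \ref{Defn:opt} allows continuous measurement of $f$ and all its derivatives at $\theta(t)$, unlimited memory, time-varying gains, and restarts. The quantity of interest is the best guarantee that holds in every dimension,
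\begin{equation}
	\Err_{p}(T)\triangleq\sup_{n}\ \inf_{\text{optimisers}}\ \sup_{f\in\F_{p}}\ \mathbb{E}\left[f(\theta_{f}(T))-f_{*}\right]
\end{equation}
where the infimum includes randomised optimisers. All optimisers constructed below are deterministic.

\section{Optimal Rates under Bounded Input} \label{Sec:Main}
\subsection{Generic Result}
Let us introduce the exponents
\begin{equation}
	\nu\triangleq\frac{3p+1}{2},\qquad \chi\triangleq1-\frac{3}{2k},\qquad r\triangleq\frac{\nu}{\chi}=\frac{k(3p+1)}{2k-3}
\end{equation}

\begin{thm}[Optimal Exponent] \label{Thm:main}
	There are constants $c_{1},c_{2},c_{3}>0$, depending only on $G$, $\bar{u}$, $L$, $R$, and $p$, such that for all large $T$
	\begin{equation}
		c_{1}T^{-r}\leq\Err_{p}(T)\leq c_{2}T^{-r}(\log T)^{c_{3}}
	\end{equation}
\end{thm}

The exponent has a simple origin. An error of order $N^{-\nu}$ requires the discovery of $N$ directions. Each becomes visible only after a displacement of order $N^{-3/2}$ along the previous one, which takes time $N^{-3/(2k)}$. The total time is thus of order $N^{\chi}$. We prove the two bounds in turn.

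\subsubsection{Lower Bound}
Let us call functions $F_{j}:\R^{j}\to\R$, $1\leq j\leq N$, a \emph{chain} with thresholds $\delta_{1},\dots,\delta_{N-1}>0$ if
\begin{equation} \label{Eq:chain}
	F_{j+1}(\xi_{1},\dots,\xi_{j+1})=F_{j}(\xi_{1},\dots,\xi_{j})\qquad\text{whenever}\quad\xi_{j}-\xi_{j+1}<\delta_{j}
\end{equation}
Given orthonormal vectors $e_{1},e_{2},\dots$ in $\R^{n}$ and a fixed $\mu\geq0$, set
\begin{equation} \label{Eq:fj}
	f_{j}(\theta)\triangleq F_{j}\left(\ip{e_{1}}{\theta},\dots,\ip{e_{j}}{\theta}\right)+\frac{\mu}{2}\nm{\theta}^{2}
\end{equation}
We take $\mu=0$ until Section \ref{Sec:Settle}.

\begin{lem}[Propagation Time] \label{Lem:prop}
	Suppose that $T<\sum_{j=1}^{N-1}\Phi^{-1}(\delta_{j})$, let $\epsilon>0$, and let $n$ be sufficiently large. Consider any randomised optimiser on a class that contains the functions in Eq. \eqref{Eq:fj} for every choice of orthonormal vectors. Then there are $e_{1},\dots,e_{N}$ such that, with probability at least $1-\epsilon$, its trajectory on $f_{N}$ satisfies $|\ip{e_{N}}{\theta(t)}|\leq\epsilon$ for all $t\leq T$.
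\end{lem}
\begin{proof}
	Decrease $\epsilon$ until $3\epsilon<\min_{j}\delta_{j}$ and $T<\sum_{j}\Phi^{-1}(\delta_{j}-3\epsilon)$. Choose $e_{1}$ arbitrarily. Once $e_{1},\dots,e_{j}$ are chosen, let $u_{j}$ and $\theta_{j}$ be the input and the trajectory on $f_{j}$, with the same seed for all $j$. The matrix $\mathbb{E}\int_{0}^{T}u_{j}u_{j}^{T}dt$ is positive semidefinite with trace at most $\bar{u}^{2}T$. Hence there is a deterministic unit vector $e_{j+1}$, orthogonal to $e_{1},\dots,e_{j}$, with
	\begin{equation}
		\mathbb{E}\int_{0}^{T}\ip{e_{j+1}}{u_{j}}^{2}dt\leq\frac{\bar{u}^{2}T}{n-N}
	\end{equation}
	Let $\bar{\varphi}\triangleq\max_{[0,T]}|\varphi|$. By the Cauchy--Schwarz and Markov inequalities, the event
	\begin{equation} \label{Eq:event}
		\bar{\varphi}\int_{0}^{T}\left|\ip{e_{j+1}}{u_{j}}\right|dt\leq\epsilon\qquad\text{for all }j<N
	\end{equation}
	fails with probability at most $N\bar{\varphi}\bar{u}T/(\epsilon\sqrt{n-N})$. This is below $\epsilon$ for large $n$, independently of the optimiser. Fix a seed for which Eq. \eqref{Eq:event} holds. Then $|\ip{e_{j+1}}{\theta_{j}}|\leq\epsilon$ on $[0,T]$.

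	Let $t_{0}=0$. For $1\leq j<N$, let $t_{j}$ be the first time at which $\ip{e_{j}}{\theta_{j}}=\delta_{j}-2\epsilon$, or $t_{j}=T$ if there is none. On $[0,t_{j}]$ the trajectory $\theta_{j}$ lies in the open half-space $\ip{e_{j}-e_{j+1}}{\theta}<\delta_{j}$, where $f_{j+1}=f_{j}$. Definition \ref{Defn:opt} gives
	\begin{equation} \label{Eq:same}
		u_{j+1}=u_{j}\quad\text{almost everywhere on }[0,t_{j}]
	\end{equation}
	Now split the convolution $\ip{e_{j}}{\theta_{j}}=\varphi*\ip{e_{j}}{u_{j}}$ at time $t_{j-1}$. The earlier part is empty for $j=1$. For $j\geq2$ it is at most $\epsilon$, by Eqs. \eqref{Eq:event} and \eqref{Eq:same} with index $j-1$. Therefore
	\begin{equation}
		\ip{e_{j}}{\theta_{j}(t)}\leq\epsilon+\Phi\left((t-t_{j-1})_{+}\right),\qquad 0\leq t\leq T
	\end{equation}
	and so $t_{j}\geq\min\{T,\,t_{j-1}+\Phi^{-1}(\delta_{j}-3\epsilon)\}$. It follows that $t_{N-1}=T$. Hence $\theta_{N}=\theta_{N-1}$ on $[0,T]$, and $|\ip{e_{N}}{\theta_{N}}|\leq\epsilon$ there.
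\end{proof}

For $p=0$, consider the chain
\begin{equation} \label{Eq:chain0}
	F_{j}=L\max\left\{0,\,H_{1}-\xi_{1},\dots,H_{j}-\xi_{j}\right\},\qquad
	H_{j}\triangleq\frac{R}{\sqrt{3}\,N^{1/6}j^{1/3}},\qquad \delta_{j}\triangleq H_{j}-H_{j+1}
\end{equation}
Equally spaced heights $H_{j}$ would give the same exponent, but this spacing also gives the exact constant in Theorem \ref{Thm:sharp}. Since $\sum_{j\leq N}j^{-2/3}\leq3N^{1/3}$, each $f_{j}$ attains its minimum $0$ at the point $\sum_{i\leq j}H_{i}e_{i}$ of norm at most $R$. Thus $f_{j}\in\F_{0}$. The thresholds tend to zero uniformly as $N\to\infty$ and satisfy $\delta_{j}\geq RN^{-1/6}(j+1)^{-4/3}/(3\sqrt{3})$. By Eq. \eqref{Eq:reach},
\begin{equation} \label{Eq:time0}
	\sum_{j=1}^{N-1}\Phi^{-1}(\delta_{j})\geq(1-o(1))\,\frac{3k}{3k-4}\left(\frac{k!\,R}{3\sqrt{3}\,\bar{a}}\right)^{1/k}N^{\chi}
\end{equation}
Whenever this sum exceeds $T$, Lemma \ref{Lem:prop} with $\epsilon\to0$ yields
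\begin{equation} \label{Eq:err0}
	\Err_{0}(T)\geq LH_{N}=\frac{LR}{\sqrt{3N}}
\end{equation}

For $p\geq1$, let all thresholds equal $\delta\triangleq R/(2N^{3/2})$ and consider the chain
\begin{equation} \label{Eq:chainp}
	F_{j}=L_{p}\left[(2N\delta-\xi_{1})_{+}^{p+1}+\sum_{i=2}^{j}(\xi_{i-1}-\xi_{i}-\delta)_{+}^{p+1}\right],\qquad L_{p}\triangleq\frac{L}{2^{p+1}(p+1)!}
\end{equation}
The $p$-th derivative of $w\mapsto\sum_{i}(w_{i})_{+}^{p+1}$ is $(p+1)!$-Lipschitz, and the arguments in Eq. \eqref{Eq:chainp} form an affine map whose linear part has norm at most $2$. Moreover, $F_{j}$ vanishes at $\xi_{1}=\dots=\xi_{j}=2N\delta$, a point of norm at most $R$. Thus $f_{j}\in\F_{p}$. If $\xi_{N}\leq\delta$, the $N$ arguments in $F_{N}$ sum to at least $N\delta$, and Jensen's inequality gives
\begin{equation} \label{Eq:errp}
	F_{N}\geq L_{p}N\delta^{p+1}=L_{p}(R/2)^{p+1}N^{-\nu}
\end{equation}
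By Lemma \ref{Lem:prop}, this bounds $\Err_{p}(T)$ from below whenever $T<(N-1)\Phi^{-1}(\delta)$, and the latter quantity is of order $N^{\chi}$. In both cases we may take $N$ of order $T^{1/\chi}$, which proves the lower bound of Theorem \ref{Thm:main}.

\subsubsection{Upper Bound}
Let us call an \emph{itinerary} a sequence of points that starts at the current position, each point being chosen from information gathered at the earlier ones. If its moves have lengths $\ell_{1},\ell_{2},\dots$, its \emph{cost} is $\sum_{i}\ell_{i}^{1/k}$. The next lemma converts cost into time.

\begin{lem}[Execution of an Itinerary] \label{Lem:exec}
	There is a constant $c_{4}$, depending only on $G$, $\bar{u}$, and $R$, with the following property. Every finite or infinite itinerary with $\ell_{i}\leq2R$ and cost $S<\infty$ can be followed with $\nm{u}\leq\bar{u}$ in time at most $c_{4}(1+S)$. The system then rests at the final or limiting point.
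\end{lem}
\begin{proof}
	Let $\Lambda>0$. Split each move into $\lceil2R\Lambda^{k}\rceil$ equal pieces, so that each piece has length at most $\Lambda^{-k}$. Traverse a piece of length $\ell>0$ in time $\Lambda\ell^{1/k}\leq1$, along a rescaled copy of a fixed smooth step function that is constant near its endpoints. The derivatives of $\theta$ of orders $1,\dots,k$ are then $\mathcal{O}(\Lambda^{-k})$.

	Starting from $x=0$, follow consecutive pieces by Lemma \ref{Lem:inv} until one unit of time has passed or the itinerary is exhausted. Such a burst lasts at most two units, so $u$ and $x$ remain $\mathcal{O}(\Lambda^{-k})$. If it contains infinitely many pieces, the state has a limit at its end because $u$ is bounded. By controllability, one further unit of time suffices to steer the state from $(x,\theta)$ to $(0,\theta)$, with an input that is linear in $x$ and hence $\mathcal{O}(\Lambda^{-k})$. Then start the next burst.

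	The implied constants depend on neither $\Lambda$ nor $n$, so a fixed large $\Lambda$ ensures $\nm{u}\leq\bar{u}$. The bursts last at most $\lceil2R\Lambda^{k}\rceil\Lambda S$ in total, and the resets last at most that amount plus one.
\end{proof}

An ordinary accelerated method may make $N$ moves of length about $R/N$. Their cost is of order $N^{1-1/k}$, which exceeds $N^{\chi}$. We therefore construct a recursive method in which most moves are much shorter.

The method keeps a model $\hat{f}\leq f$, defined as the maximum of all linearisations $f(y)+\ip{\nabla f(y)}{\cdot-y}$ recorded so far. The procedure $\textsc{Level}(\D,d,\lambda,\eta)$ receives a compact convex set $\D$ of diameter at most $d$ that contains the current position $y_{0}$, a level $\lambda$, and a tolerance $\eta>0$. It returns either a \emph{point} $y\in\D$ with $f(y)\leq\lambda+\eta$, or a \emph{certificate}, which means that $\hat{f}>\lambda$ on $\D$.

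\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
	\item Let $\mathcal{T}$ be the Taylor polynomial of $f$ of order $p$ at $y_{0}$. Move to a minimiser $y$ of $\mathcal{T}$ over $\D$ and record the linearisation at $y$. Set $\Delta=Ld^{p+1}$. If $f(y)-\lambda>\Delta$, return a certificate.
	\item If $\Delta\leq\eta$, return $y$. Otherwise, begin a \emph{stage} with
	\[
		q=\left(Ld^{p+1}/\Delta\right)^{1/\nu},\qquad M=\lceil128\sqrt{q}\rceil,\qquad \tau=1/M
	\]
	\item While $f(y)-\lambda>\Delta/2$, do the following. If $\mathcal{K}=\{w\in\D:\hat{f}(w)\leq\lambda\}$ is empty, return a certificate. Otherwise, perform one \emph{round}: let $z$ be the projection of $y_{0}$ onto $\mathcal{K}$, move to $(1-\tau)y+\tau z$, and call $\textsc{Level}(\D',d',\lambda',\eta')$ with
	\begin{equation} \label{Eq:sub}
		\begin{aligned}
			\D'&=(1-\tau)y+\tau\left\{w\in\D:\nm{w-z}\leq d/\sqrt{M}\right\}, &\quad d'&=2dM^{-3/2}\\
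			\lambda'&=(1-\tau)f(y)+\tau\lambda, & \eta'&=\tau\Delta/4
		\end{aligned}
	\end{equation}
	If the call returns a point, replace $y$ by that point. In either case, move to $y$.
	\item Halve $\Delta$ and go to Step 2.
\end{enumerate}

Define the \emph{size} of a call as $(Ld^{p+1}/\eta)^{1/\nu}$.

\begin{lem}[Recursive Level Method] \label{Lem:level}
	For $f\in\F_{p}$, the procedure terminates with a correct answer and visits only points of $\D$. There is a constant $c_{5}\geq1$, depending only on $k$ and $p$, such that a call of size $N\leq2^{2^{j}}$, with integer $j\geq0$, has cost at most
	\begin{equation} \label{Eq:cost}
		c_{5}^{\,j+1}\,d^{1/k}\max\{N,1\}^{\chi}
	\end{equation}
\end{lem}
\begin{proof}
	In Step 1, optimality of $y$ gives $\ip{\nabla\mathcal{T}(y)}{w-y}\geq0$ for $w\in\D$. Also $\nm{\nabla f(y)-\nabla\mathcal{T}(y)}\leq Ld^{p}$, by Taylor's theorem for $p\geq1$ and by the Lipschitz property for $p=0$. Hence
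	\begin{equation} \label{Eq:taylor}
		\hat{f}(w)\geq f(y)-Ld^{p+1}\qquad\text{for all }w\in\D
	\end{equation}
	A certificate returned in Step 1 is therefore valid, and one returned in Step 3 is valid by definition. The inequality $f(y)-\lambda\leq\Delta$ holds whenever Step 2 is reached, so a returned point is valid too. Convexity gives $\D'\subset\D$. A call of size at most $1$ performs no stage and costs at most $d^{1/k}$.

	The stages of a call of size $N$ have $q=1,2^{1/\nu},2^{2/\nu},\dots$ with $q<N$. The inner calls of a stage have size
	\begin{equation} \label{Eq:subsize}
		\left(\frac{L(d')^{p+1}}{\eta'}\right)^{1/\nu}=2^{(p+3)/\nu}\,\frac{q}{M}\leq\frac{64q}{M}\leq\frac{\sqrt{q}}{2}
	\end{equation}
	We argue by induction on $j$. This size is below $1$ if $j=0$, and below $2^{2^{j-1}}$ if $j\geq1$. In both cases each inner call terminates, at a cost of at most $c_{5}^{\,j}(d')^{1/k}q^{\chi/2}$.

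	Next we show that a stage has at most $3M$ rounds. If the inner call returns a point $y'$, then
	\[
		f(y')\leq f(y)-\tau(f(y)-\lambda)+\tau\Delta/4<f(y)-\tau\Delta/4
	\]
	so there are at most $2M$ rounds of this kind. If it returns a certificate, then every $w\in\D$ with $\nm{w-z}\leq d/\sqrt{M}$ satisfies
	\[
		(1-\tau)f(y)+\tau\lambda<\hat{f}\left((1-\tau)y+\tau w\right)\leq(1-\tau)f(y)+\tau\hat{f}(w)
	\]
	All such $w$ have thus left $\mathcal{K}$, and the next projection $z'$, if there is one, obeys $\nm{z'-z}^{2}>d^{2}/M$. The sets $\mathcal{K}$ are convex and decreasing, so any two successive projections satisfy
	\[
		\nm{z-y_{0}}^{2}+\nm{z'-z}^{2}\leq\nm{z'-y_{0}}^{2}\leq d^{2}
	\]
	Hence there are at most $M$ rounds of the second kind.

	Outside its inner call, a round makes two moves. Both stay in the set $(1-\tau)y+\tau\D$ formed with the value of $y$ at the start of the round, so both have length at most $d/M$. The cost of a stage is therefore at most
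	\begin{equation}
		6d^{1/k}\left(M^{1-1/k}+c_{5}^{\,j}M^{\chi}q^{\chi/2}\right)\leq1548\,c_{5}^{\,j}\,d^{1/k}q^{\chi}
	\end{equation}
	Here we used $M\leq129\sqrt{q}$ and $1-1/k\leq2\chi$, which holds because $k\geq2$. Summing over the stages and adding Step 1 gives Eq. \eqref{Eq:cost} with $c_{5}=1+1548/(1-2^{-\chi/\nu})$.
\end{proof}

Now suppose that $\D$ contains a minimiser of $f$, and let $N\geq1$. By Eq. \eqref{Eq:taylor}, the move of Step 1 gives a point $y$ with $f(y)-f_{*}\leq\Delta=Ld^{p+1}$. Call $\textsc{Level}(\D,d,f(y)-\Delta/2,\Delta/4)$. A returned point has error at most $3\Delta/4$ and replaces $y$, whereas a certificate shows that $y$ has error below $\Delta/2$. Replace $\Delta$ by $3\Delta/4$, repeat until $\Delta\leq Ld^{p+1}N^{-\nu}$, and finally move to $y$. The sizes of the calls grow geometrically up to $\mathcal{O}(N)$, so Lemma \ref{Lem:level} applies with $j=\log_{2}\log(eN)+\mathcal{O}(1)$. We obtain an itinerary in $\D$ with
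\begin{equation} \label{Eq:itin}
	f(y)-f_{*}\leq Ld^{p+1}N^{-\nu},\qquad \text{cost}\leq c_{6}\,d^{1/k}N^{\chi}\left(\log(eN)\right)^{c_{6}}
\end{equation}
where $c_{6}$ depends only on $k$ and $p$. Let $\D$ be the ball of radius $R$ about the origin, let $d=2R$, and let $N^{\chi}$ be a small constant multiple of $T/(\log T)^{c_{6}}$. By Lemma \ref{Lem:exec}, the system rests at $y$ by time $T$. This completes the proof of Theorem \ref{Thm:main}. \qed

\subsection{Particular Case: $p=0$}
For Lipschitz objectives the system need not stop between queries, and a passivity-based flow removes the logarithmic factor.

\begin{thm}[Exact Rate and Constant] \label{Thm:sharp}
	If the generator is minimum phase, then $\Err_{0}(T)=\Theta\left(T^{-k/(2k-3)}\right)$. If in addition $k=2$, then
	\begin{equation} \label{Eq:sharp}
		\lim_{T\to\infty}T^{2}\,\Err_{0}(T)=\frac{2LR^{2}}{|b|\bar{u}}
	\end{equation}
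\end{thm}

\begin{proof}
	The order of the lower bound is given by Theorem \ref{Thm:main}. For $k=2$, the square of the right-hand side of Eq. \eqref{Eq:time0} is $(2-o(1))R\sqrt{3N}/\bar{a}$. We may therefore take $\sqrt{3N}=(1+o(1))\bar{a}T^{2}/(2R)$ in Eq. \eqref{Eq:err0}, which gives $\Err_{0}(T)\geq(2-o(1))LR^{2}/(\bar{a}T^{2})$. It remains to construct an optimiser.

	\emph{Construction.} Let $W=\sqrt{T}$, and define a slowly starting clock by $\dot{\sigma}=\sigma/(W+\sigma)$ with $\sigma(0)=1/T$. Since $t=\sigma-1/T+W\log(T\sigma)$, we have $\sigma(T)/T\to1$. Let $t_{i}=ih$ with $h=T/N$, and choose $N$ and a probability density $\beta$ on $[0,1]$ as follows. For $k=2$, take $N=\lceil T^{5}\rceil$ and $\beta\equiv1$. For $k\geq3$, take $N=\lceil T^{1/\chi}\rceil$ and a fixed smooth $\beta$ with compact support in $(0,1)$. Fix $\epsilon\in(0,1)$ and set
	\begin{equation}
		\gamma=c\,\sigma^{2},\qquad c=\frac{(1-\epsilon)\bar{a}\,h^{k-2}}{4L\sup|\beta^{(k-2)}|},\qquad \rho\triangleq\frac{\dot{\gamma}}{\gamma}=\frac{2}{W+\sigma}
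	\end{equation}
	The derivative $\dot{\gamma}$ is increasing, $\dot{\gamma}\leq2c\sigma$, and $\rho\dot{\gamma}\leq4c$. With a subscript $i$ for values at $t_{i}$, let $g_{i}=\nabla f(\theta_{i})$, $\alpha_{0}=0$, and $\alpha_{i}=\gamma_{i}-\gamma_{i-1}$. The reference trajectory starts from $z(0)=\theta(0)=0$ and obeys
	\begin{equation} \label{Eq:flow}
		\dot{z}=-\frac{\alpha_{i}}{h}\,\beta\left(\frac{t-t_{i}}{h}\right)g_{i},\qquad \dot{\theta}=\rho\,(z-\theta),\qquad t_{i}\leq t<t_{i+1},\quad 0\leq i\leq N
	\end{equation}

	\emph{Energy balance.} As in \cite{Suh2022,Cho2023}, consider the dilated coordinate $v=\gamma(\theta-\theta_{*})$ and the storage function $V=\frac{1}{2}\nm{z-\theta_{*}}^{2}$. We have $\dot{v}=\dot{\gamma}(z-\theta_{*})$. Hence $v_{i}-v_{i-1}=\alpha_{i}(\bar{z}_{i}-\theta_{*})$ for some $\bar{z}_{i}$ on the segment from $z_{i-1}$ to $z_{i}$, whose length is at most $\alpha_{i-1}L\leq\alpha_{i}L$. Let $U=\gamma\,(f(\theta)-f_{*})$. Two applications of the subgradient inequality at $\theta_{i}$ give
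	\begin{equation}
		\begin{aligned}
			U_{i}-U_{i-1}&=\gamma_{i-1}\left(f(\theta_{i})-f(\theta_{i-1})\right)+\alpha_{i}\left(f(\theta_{i})-f_{*}\right)\\
			&\leq\ip{g_{i}}{v_{i}-v_{i-1}}\leq\alpha_{i}\ip{g_{i}}{z_{i}-\theta_{*}}+\alpha_{i}^{2}L^{2}
		\end{aligned}
	\end{equation}
	Since $z_{i+1}=z_{i}-\alpha_{i}g_{i}$, we also have $V_{i+1}-V_{i}\leq-\alpha_{i}\ip{g_{i}}{z_{i}-\theta_{*}}+\frac{1}{2}\alpha_{i}^{2}L^{2}$. Add the two inequalities and sum over $i$, using $z_{1}=0$ and $\sum_{i\leq N}\alpha_{i}^{2}\leq h\dot{\gamma}(T)\gamma(T)$. The result is
	\begin{equation} \label{Eq:energy}
		U_{i}+V_{i+1}\leq E\triangleq\frac{R^{2}}{2}+\frac{cLR}{T^{2}}+3L^{2}c^{2}\sigma(T)^{3}h,\qquad 0\leq i\leq N
	\end{equation}
	The last term is $\mathcal{O}(h^{2k-3}T^{3})$. Thus $E=\mathcal{O}(1)$ for $k\geq3$, and $E\to R^{2}/2$ for $k=2$. Now $z$ moves along segments between the points $z_{i}$, and $\theta$ is an average of past values of $z$. Both therefore stay within $\sqrt{2E}$ of $\theta_{*}$ on $[0,T]$.

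	\emph{Input bound.} The variable $\zeta=W\rho/2\in(0,1)$ satisfies $\dot{\zeta}=-\zeta^{2}(1-\zeta)/W$, so $\rho^{(j)}=\mathcal{O}(\rho W^{-j})$ for each $j$. Repeated differentiation of $\dot{\theta}=\rho(z-\theta)$ gives
	\begin{equation}
		\theta^{(j)}=\rho z^{(j-1)}+\sum_{l=1}^{j-2}\pi_{jl}\,z^{(l)}+\pi_{j0}\,(z-\theta),\qquad 2\leq j\leq k
	\end{equation}
	Each $\pi_{jl}$ is a polynomial in $\rho,\dot{\rho},\dots$ in which every monomial contains a derivative or at least two factors. Hence $\pi_{jl}=\mathcal{O}(\rho/W)$. From $\alpha_{i}/h\leq\dot{\gamma}(t)$ for $t\geq t_{i}$, we obtain
	\begin{equation}
		\rho\,\|z^{(l)}\|\leq4cL\,h^{1-l}\sup|\beta^{(l-1)}|,\qquad 1\leq l\leq k-1
	\end{equation}
	The right-hand side equals $(1-\epsilon)\bar{a}$ for $l=k-1$ and is $\mathcal{O}(h)$ for smaller $l$. Consequently $\|\theta^{(k)}\|\leq(1-\epsilon)\bar{a}+o(1)$, and $\|\theta^{(j)}\|=o(1)$ for $1\leq j<k$, uniformly in $t$, $f$, and $n$. The reference vanishes on $[0,h]$ and has the regularity required in Lemma \ref{Lem:inv}. Since $K$ is bounded, it can be followed exactly with $\nm{u}\leq\bar{u}$ for large $T$.

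	\emph{Rate.} Taking $i=N$ in Eq. \eqref{Eq:energy} gives
	\begin{equation}
		f(\theta(T))-f_{*}\leq\frac{E}{c\,\sigma(T)^{2}}=\mathcal{O}\left(h^{2-k}T^{-2}\right)=\mathcal{O}\left(T^{-k/(2k-3)}\right)
	\end{equation}
	For $k=2$ the bound equals $(2+o(1))LR^{2}/((1-\epsilon)\bar{a}T^{2})$, and $\epsilon$ is arbitrary.
\end{proof}

\subsubsection{Example 1}
Take $G(s)=1/s$, which is a unit mass with force limit $\bar{u}$. If the sampled force in Eq. \eqref{Eq:flow} is replaced by $\dot{z}=-\dot{\gamma}\nabla f(\theta)$ and $\epsilon$ is set to zero, elimination of $z$ gives
\begin{equation}
	\frac{d^{2}\theta}{d\sigma^{2}}+\frac{3}{\sigma}\frac{d\theta}{d\sigma}+\frac{\bar{u}}{L}\nabla f(\theta)=0
\end{equation}
This is Nesterov's equation, for which \cite{Su2016} proved the bound $2LR^{2}/(\bar{u}\sigma^{2})$ on smooth objectives. By Eq. \eqref{Eq:sharp}, no feedback law within the force limit has a better leading term on $\F_{0}$. In particular, a guarantee $\mathcal{O}(1/\gamma(t))$ on $\F_{0}$ in all dimensions, with $\gamma(t)/t^{2}\to\infty$, requires unbounded acceleration.

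\subsubsection{Example 2}
Take a strictly passive generator of any order. Lemma \ref{Lem:passive} and Theorems \ref{Thm:main} and \ref{Thm:sharp} give
\begin{equation}
	\Err_{0}(T)\sim\frac{2LR^{2}}{\left(B^{T}PB\right)\bar{u}\,T^{2}},\qquad \Err_{p}(T)=T^{-(6p+2)+o(1)}
\end{equation}
Raising the order of a passive generator therefore leaves the exponents unchanged, and it affects the constant for $p=0$ only through $B^{T}PB$. Since $r$ decreases with $k$, no other strictly proper generator in our class has a larger exponent.

\subsubsection{Example 3}
Take $G(s)=s^{1-k}$. Table \ref{Tab:exp} lists the exponents. A bound on the jerk already rules out the rate $T^{-2}$ on $\F_{0}$, and the discrete-time exponents $(3p+1)/2$ reappear as $k\to\infty$.

\begin{table}[h]
	\centering
	\caption{Optimal Exponent $r$}
	\label{Tab:exp}
	\begin{tabular}{lcccc}
		\hline
		 & $k=2$ & $k=3$ & $k=4$ & $k\to\infty$\\
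		\hline
		Lipschitz function ($p=0$) & $2$ & $1$ & $4/5$ & $1/2$\\
		Lipschitz gradient ($p=1$) & $8$ & $4$ & $16/5$ & $2$\\
		Lipschitz Hessian ($p=2$) & $14$ & $7$ & $28/5$ & $7/2$\\
		\hline
	\end{tabular}
\end{table}

\begin{rem}
	As in classical oracle complexity, measurements are exact, computation is free, and the dimension of the hard functions grows with $T$. The recursive method uses derivatives of $f$ up to order $\max\{p,1\}$. We do not know whether the logarithmic factor in Theorem \ref{Thm:main} is necessary outside the cases covered by Theorem \ref{Thm:sharp}.
\end{rem}

\section{Extension to Finite-Time Optimisation} \label{Sec:Settle}
Under strong convexity, a bounded input can bring the system to the exact minimiser in finite time. Consider the $\mu$-strongly convex members of $\F_{1}$, and let $\kappa\triangleq L/\mu$. Define the settling time $T_{*}(\kappa)$ as the infimum of all $T$ for which, in every dimension, some optimiser achieves $\theta(T)=\theta_{*}$ almost surely for each such function.

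\begin{thm}[Optimal Settling Time] \label{Thm:settle}
	There are constants $c_{7},c_{8},c_{9}>0$, depending only on $G$, $\bar{u}$, and $R$, such that for all large $\kappa$
	\begin{equation}
		c_{7}\,\kappa^{\frac{2k-3}{4k}}\leq T_{*}(\kappa)\leq c_{8}\,\kappa^{\frac{2k-3}{4k}}(\log\kappa)^{c_{9}}
	\end{equation}
	In particular, $T_{*}(\kappa)=\kappa^{1/8+o(1)}$ for a force-limited mass and for every strictly passive generator.
\end{thm}
\begin{proof}
	For the lower bound, take the chain in Eq. \eqref{Eq:chainp} with $p=1$, with $L/2$ in place of $L$, and with $N=\lfloor\sqrt{\kappa}/6\rfloor$. Use the given $\mu$ in Eq. \eqref{Eq:fj}. For $\kappa\geq2$, each $f_{j}$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Since $F_{j}\geq0$ vanishes at a point of norm at most $R$, we have $\min f_{j}\leq\mu R^{2}/2$, and the minimiser has norm at most $R$. If $\ip{e_{N}}{\theta}\leq\delta$, Eq. \eqref{Eq:errp} gives
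	\[
		f_{N}(\theta)\geq\frac{LR^{2}}{64N^{2}}>\frac{\mu R^{2}}{2}
	\]
	so $\theta$ is not the minimiser. Lemma \ref{Lem:prop} then yields $T_{*}(\kappa)\geq(N-1)\Phi^{-1}(\delta)$, which is of order $\kappa^{\chi/2}=\kappa^{(2k-3)/(4k)}$.

	For the upper bound, suppose that the current position is within $R_{i}\triangleq2^{-i}R$ of $\theta_{*}$, as it is for $i=0$. Apply Eq. \eqref{Eq:itin} to the ball of radius $R_{i}$ about this position, with $d=2R_{i}$ and $N=\sqrt{32\kappa}$. The resulting point has error at most $\mu R_{i}^{2}/8$, so by strong convexity it is within $R_{i+1}$ of $\theta_{*}$. The concatenation of these itineraries converges to $\theta_{*}$. Its cost is at most
	\[
		c_{6}N^{\chi}(\log(eN))^{c_{6}}\sum_{i\geq0}(2R_{i})^{1/k}
	\]
	and the series converges. Lemma \ref{Lem:exec} gives the claimed time, after which the system rests at $\theta_{*}$.
\end{proof}

\section{Conclusion} \label{Sec:Concl}
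This study established the limits of continuous-time convex optimisation through a linear generator with bounded input. The optimal exponent depends only on the relative degree of the system and the smoothness of the objective. The lower bound comes from the time needed to set each newly discovered direction in motion, and a recursive level method matches it up to logarithms. Strictly passive generators have the best exponents regardless of their order. For Lipschitz objectives, a sampled form of Nesterov's equation attains the optimal leading constant, which shows that its rate $1/t^{2}$ is the limit imposed by a bounded force. For smooth objectives the same force permits the rate $t^{-8+o(1)}$ and, under strong convexity, exact convergence in time $\kappa^{1/8+o(1)}$.

\end{document}
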